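# On the Resolution Limit for Modulated Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest frequency gap at which one modulated oscillation can be recovered from a noisy sum of $K$ such oscillations is determined, up to factors depending only on $K$. The amplitudes are at most one at the time of interest. The $n$th derivatives of log-amplitude and phase obey known bounds $b_n^n$, where $b_2\le b_3\le\cdots$ is arbitrary and $b_2$ also bounds the instantaneous bandwidth. At a small noise level $e^{-L}$, the limit is $\min_{2\le n\le L}b_n/n$. More precisely, for a target in a known frequency band and gaps up to $b_2e^L$, the minimax error in white noise has upper and lower bounds whose exponents agree to within a factor depending on $K$. For band-limited modulation, $b_n\equiv b$, the limit is of order $b/L$, and at a gap $\Delta\le b$ the error is a power of the noise level with exponent of order $\Delta/b$. Oscillations much closer than their modulation bandwidth can thus be separated. By contrast, for $\Delta\le b/2$ linear filters and normalized wavelet ridge estimates fail in the worst case, even without noise. Noise-free decompositions into non-proportional components are always unique if and only if $\inf_n b_n/n=0$. The main tool is a stable form of Borel's theorem on sums of zero-free functions. The estimator is a constrained fit, for which no fast algorithm is claimed.

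## I. Introduction

This paper determines how close in frequency modulated oscillations may be before it becomes impossible to tell them apart. Signals from oceanography, speech, physiology and many other fields are modeled as sums of oscillations with varying amplitudes and frequencies. The analytic signal of such a sum describes the mixture and not its parts. The component of interest must therefore be isolated before its properties can be interpreted.

The usual means of isolation is localization in frequency, as in wavelet ridge analysis [2], [3]. Lilly and Olhede [1] calculated the bias that localization causes. They showed that it is governed by a hierarchy of derivatives of the instantaneous frequency and bandwidth, and they summarized this hierarchy by a sequence of *stability levels*. Their analysis favors a wavelet that is broad in frequency compared with the modulation. Rejecting a neighboring component requires a wavelet that is narrow compared with the gap. The two demands conflict once the gap is smaller than the modulation bandwidth, and in that regime it is commonly held that separate components have no meaning [4].

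Our aim is to find the limit that applies to all methods. It turns out to be set by the same stability levels. If $\delta_n$ is the stability level at order $n$ and the noise level is $e^{-L}$, then for components of comparable frequency the smallest resolvable relative gap is of order
$$
\min_{2\le n\le L}\frac{\delta_n}{n}.
$$
When the levels do not grow with $n$, this is smaller than the limit for filtering by a factor equal to the logarithm of the signal-to-noise ratio. The gain comes from the fact that a modulated oscillation is an exponential, and so has no zeros even at complex times. Detecting the gain requires estimates that are uniform in the number of derivatives used.

Section II sets out the model and reviews earlier work. Section III gives a theorem on near-cancellation among zero-free functions. Section IV applies it to the stability and uniqueness of decompositions. Section V finds the minimax error in white noise and compares it with ridge analysis, and Section VI is a discussion. The longer proofs are in the appendices.

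## II. Background

### A. Modulated Oscillations

A modulated oscillation will be written
$$
x(t)=c\,e^{g(t)},\qquad g(0)=0,\qquad g'(t)=\upsilon(t)+i\omega(t)=i\eta(t), \tag{1}
$$
where $c$ is a complex constant, possibly zero. Here $\upsilon$ is the instantaneous bandwidth, $\omega$ is the instantaneous frequency, and $\eta$ is the complex instantaneous frequency of [1]. The time of interest is placed at $t=0$. A real signal is a sum of terms $\Re\{x_k(t)\}$. We allow, but do not require, $x_k$ to be the analytic signal of its real part.

### B. Signal Variability

In [1], the stability level $\delta_N$ is the least constant for which $|\upsilon/\omega|\le\delta_N$ and $|\eta^{(n-1)}/\omega^n|\le\delta_N^n$ for $2\le n\le N$. It is nondecreasing in $N$. Since we compare components of different frequencies, we express these bounds in units of frequency.

**Definition 2.1 (Modulation Profile).** A *profile* is a nondecreasing sequence $\mathbf b=(b_2,b_3,\dots)$ in $(0,\infty]$ with $b_2<\infty$. The class $\mathcal M(\mathbf b)$ consists of the oscillations (1) for which, at all real $t$,
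$$
|\upsilon(t)|\le b_2,\qquad |g^{(n)}(t)|=|\eta^{(n-1)}(t)|\le b_n^n\quad(n\ge2). \tag{2}
$$
We require $g\in C^n$ when $b_n<\infty$. Nothing is required at order $n$ when $b_n=\infty$.

An oscillation with $0<\omega(t)\le\omega_{\max}$ has the profile $b_n=\delta_n\omega_{\max}$. Conversely, (2) together with $\omega(t)\ge\omega_{\min}>0$ gives $\delta_n\le b_n/\omega_{\min}$. The class is closed under conjugation, frequency shifts and multiplication by constants.

The constant profile $b_n\equiv b$ describes *band-limited modulation*. Bernstein's inequality [17] states that a function with $|u|\le1$ and spectrum in $[-b,b]$ has $|u^{(n)}|\le b^n$. Hence $e^{i\omega_0t+u(t)}$ has the constant profile for every such $u$.

**Definition 2.2 (Resolution Limit and Resolution Exponent).** For $L\ge2$ and $\Delta>0$, let
$$
\Delta_*(L)\equiv\min_{2\le n\le L}\frac{b_n}{n}, \tag{3}
$$
$$
E(\Delta,L)\equiv\min\Big\{L,\ \max_{2\le n\le L}\,n\ln\Big(1+\frac{\Delta}{b_n}\Big)\Big\}. \tag{4}
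$$

Since $\ln(1+u)\le n\ln(1+u/n)\le u$ for $u\ge0$, these quantities are related by
$$
\min\{L,\ \ln(1+\Delta/\Delta_*)\}\le E\le\Delta/\Delta_*. \tag{5}
$$
Concavity also gives $E(\alpha\Delta,L)\ge\alpha E(\Delta,L)$ for $0<\alpha\le1$.

### C. Earlier Results on Separation

Daubechies, Lu and Wu [5] proved that synchrosqueezing recovers well-separated components when the modulation is weak. Chen, Cheng and Wu [6, Theorem 2.2] showed that two well-separated decompositions of one signal agree up to an error of the order of the modulation strength. Related uniqueness theorems appear in [7], [8]. These results treat the modulation as small for a given gap, and they leave an error even when there is no noise.

For pairs of pure tones, the gaps at which particular algorithms fail were found by Rilling and Flandrin [9] and by Chand, Nolen and Wu [10]. For unmodulated tones on a finite record, Batenkov, Goldman and Yomdin [11] obtained minimax rates of super-resolution. That problem has finitely many parameters. Here each component contains unknown functions, and the spectra of different components may overlap.

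### D. Outstanding Questions

Three questions remain.

1. At what gap can a modulated component be recovered by any method, and with what error?
2. For which profiles does a noise-free signal determine its components exactly?
3. Can a suitable choice of wavelet reach the limit?

They are answered by Theorems 5, 4 and 6, respectively.

## III. Cancellation Among Zero-Free Functions

Two decompositions of nearly the same signal give a sum of exponentials that nearly vanishes. This section shows that such cancellation can occur only within groups of similar terms. Throughout, $\|F\|_r\equiv\max_{|z|\le r}|F(z)|$.

### A. Wronskians and Bell Polynomials

Let $f_j=e^{g_j}$. Then $f_j^{(m)}/f_j=B_m(g_j',\dots,g_j^{(m)})$, where $B_m$ is the complete Bell polynomial. These are the polynomials from which the instantaneous modulation functions of [1] are built. For a finite index set $S$, we collect them into the normalized Wronskian
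$$
Q_S\equiv\frac{\operatorname{Wr}(f_j:j\in S)}{\prod_{j\in S}f_j}
=\det\Big[B_m\big(g_j',\dots,g_j^{(m)}\big)\Big]_{0\le m<|S|,\ j\in S}, \tag{6}
$$
with $Q_\emptyset=1$. For a single index, $Q_{\{j\}}=1$ as well.

Subtracting one function from all the $g_j$ leaves $Q_S$ unchanged. Replacing $g_j(z)$ by $g_j(\rho z)$ replaces $Q_S(z)$ by $\rho^{|S|(|S|-1)/2}Q_S(\rho z)$. Most importantly, $Q_S$ is a polynomial in derivatives of the $g_j$, so it remains moderate where the $f_j$ are very large.

### B. Theorem

**Definition 3.1 (Systems and Relations).** Functions $g_j$ holomorphic in the unit disk form a *system of level* $\lambda\ge1$ if
$$
g_j(0)=0,\qquad |g_j|\le e^{\lambda}\ \text{ in the disk},\qquad |\Re g_j|\le\lambda\ \text{ on }(-1,1). \tag{7}
$$
A *relation of accuracy* $\tau$ is a vector $(c_j)$ with all $|c_j|\le1$ such that $|\sum_jc_je^{g_j}|\le\tau$ on $(-1,1)$.

**Theorem 1 (The Cancellation Theorem).** *For each $p\ge1$ there are constants $A_p,C_p\ge1$ and $\gamma_p,r_p\in(0,1)$ with the following property. Let a system of level $\lambda$, with at most $p$ functions, have a relation $(c_j)$ of accuracy $e^{-A_p\lambda}$. Let $I$ be a set of indices and $0\le D\le\lambda$. If $\|g_i-g_j\|_{r_p}\ge D$ whenever $i\in I$ and $j\notin I$, then*
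$$
\Big|\sum_{i\in I}c_i\Big|\le C_p\,e^{-\gamma_pD}. \tag{8}
$$

*Proof.* See Appendix A. In outline, the relation makes the full normalized Wronskian small on a segment, and hence on a disk. A minimal subfamily with a small Wronskian satisfies a relation of its own. If this subfamily is the whole family, a second argument on a smaller disk produces a proper one. The original relation then splits into two shorter relations, and induction applies. ∎

### C. Comments and Interpretation

Borel [12] proved that if zero-free entire functions sum to zero, then each group of mutually proportional terms sums to zero. Cartan [13] studied the analogous problem in a disk. Eremenko, Xu and Zhang [14] recently proved that any sequence of exact relations in a disk has a subsequence that splits into groups on a smaller disk.

Our proof owes much to this line of work. The induction on the length of a relation is Borel's. The integration around a circle in Lemma 1 follows [14, Proposition 2.2]. The use of a growth lemma with Poisson's inequality in Lemma 2 parallels [13] and [14, Proposition 3.1].

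Theorem 1 differs from those results in three ways, each of which is needed below. The relation is approximate and is known only on a real segment. The terms may be as large as $\exp(e^\lambda)$ in the disk, while the accuracy is only $e^{-A_p\lambda}$, so the sum itself cannot be continued off the segment by a two-constants estimate. Finally, the conclusion has an exponential rate.

## IV. Separation of Modulated Oscillations

We now return to real time. The oscillations in this section need not be holomorphic, since Theorem 1 will be applied to Taylor polynomials of their logarithms.

### A. Theorem

Given a reference frequency $\omega_0$, a gap $\Delta>0$ and $L\ge2$, we measure a signal by the seminorm
$$
[x]\equiv\Delta\max_{|t|\le L/\Delta}\Big|\int_0^t x(u)\,e^{-i\omega_0u}\,du\Big|. \tag{9}
$$
This satisfies $[x]\le L\sup|x|$, and it is also finite for white noise.

**Theorem 2 (The Separation Theorem).** *Let $x_1,\dots,x_p\in\mathcal M(\mathbf b)$ have $|x_j(0)|\le1$. Suppose that $|\omega_j(0)-\omega_0|\le\Delta/2$ for $j\in I$ and $|\omega_j(0)-\omega_0|\ge\Delta$ for $j\notin I$. If $[\sum_jx_j]\le e^{-L/4}$, then*
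$$
\Big|\sum_{j\in I}x_j(0)\Big|\le C\,e^{-\gamma E(\Delta,L)}, \tag{10}
$$
*where $C,\gamma>0$ depend only on $p$.*

*Proof.* See Appendix B. ∎

The constants do not depend on the profile or on the frequencies. The gap is required at one instant only, and the frequency curves may cross at other times. Components outside $I$ need not be separated from each other.

### B. One Oscillation or Two

The next theorem requires no reference frequency, and it makes no separation assumption on the competing decomposition.

**Theorem 3 (The Component Matching Theorem).** *Let $L\ge2$ and $\Delta>0$.*

*(i) Let $x_1,\dots,x_K$ and $y_1,\dots,y_{K'}$, with $K'\le K$, belong to $\mathcal M(\mathbf b)$. At $t=0$, let all amplitudes be at most one and all frequencies nonnegative, and let the frequencies of the $x_k$ be at least $\Delta$ from zero and from each other. Suppose that*
$$
\Big|\Re\sum_kx_k(t)-\Re\sum_ly_l(t)\Big|\le e^{-L}\quad\text{for all }t.
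$$
*There are $C,\gamma>0$, depending only on $K$, such that if every $|x_k(0)|$ exceeds $Ce^{-\gamma E(\Delta,L)}$, then $K'=K$ and, after relabeling,*
$$
|x_k(0)-y_k(0)|\le Ce^{-\gamma E(\Delta,L)}\quad\text{for all }k.
$$

*(ii) If $\Delta\le\Delta_*(L)$, then for any $\omega_0$ the two-tone signal $\frac12e^{i\omega_0t}+\frac18e^{i(\omega_0+\Delta)t}$ lies within $e^{-L}$ of a single member of $\mathcal M(\mathbf b)$ at all times.*

*Proof.* (i) Fix $k$ and put $\omega_0=\omega_{x_k}(0)$. Consider the $K+1$ disjoint intervals $(\Delta'/2,\Delta')$ with $\Delta'=2^{-m}\Delta$ and $1\le m\le K+1$. One of them contains none of the numbers $|\omega_{y_l}(0)-\omega_0|$.

Apply Theorem 2 with this gap $\Delta'$ to the oscillations $x_j/2$, $-y_l/2$ and their conjugates. The conjugates are at distance at least $\omega_0\ge\Delta$ from $\omega_0$, and the seminorm of the sum is at most $Le^{-L}\le e^{-L/4}$. Since $E(\Delta',L)\ge2^{-K-1}E(\Delta,L)$, we obtain
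$$
\Big|x_k(0)-\sum_{l\in I_k}y_l(0)\Big|\le Ce^{-\gamma E(\Delta,L)},
$$
where $I_k=\{l:|\omega_{y_l}(0)-\omega_0|\le\Delta'/2\}$. The amplitude condition makes each $I_k$ nonempty. These $K$ sets are disjoint and $K'\le K$, so each has exactly one element.

(ii) Define the truncated logarithm $\ell_J(w)=\sum_{k=1}^J(-1)^{k+1}w^k/k$ for $J\ge1$. When $|w|\le1/4$ it differs from $\ln(1+w)$ by at most $\frac23|w|^{J+1}$, and so
$$
\big|e^{\ell_J(w)}-1-w\big|\le|w|^{J+1}. \tag{11}
$$
Put $N=\lfloor L\rfloor$ and $u(t)=\ell_N(e^{i\Delta t}/4)$. By (11), $y=\frac12e^{i\omega_0t+u}$ has the required accuracy. Using either $k\le N$ or $k^m\le m^me^{k-1}$, we find for $m\ge1$ that
$$
|u^{(m)}|\le\Delta^m\sum_{k\le N}4^{-k}k^{m}\le\big(\Delta\min\{m,N\}\big)^m. \tag{12}
$$
Since $\Delta\le\Delta_*$ and the profile is nondecreasing, $y$ satisfies (2). ∎

By (5) and part (i), for large $L$ and $\omega_0\ge\Delta$ no single oscillation of amplitude at most one fits this two-tone signal once $\Delta$ exceeds a fixed multiple of $\Delta_*$. Thus $\Delta_*$ marks the transition between one oscillation and two.

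The proof of (ii) also shows where the logarithm comes from. The logarithm of a beating signal has harmonics at the frequencies $k\Delta$, with geometrically decreasing sizes. About $L$ of them stand above the noise. They betray the second component when $L\Delta$ exceeds the permitted modulation bandwidth.

### C. Exact Uniqueness

**Theorem 4 (The Uniqueness Criterion).** *Every finite family of nonzero, pairwise non-proportional members of $\mathcal M(\mathbf b)$ is linearly independent if and only if $\inf_nb_n/n=0$.*

*Proof.* Suppose $\Delta=\inf_nb_n/n>0$. Then (12) with $N=\infty$ shows that $1+e^{i\Delta t}/4$ belongs to $\mathcal M(\mathbf b)$. So do its two terms, and independence fails.

Now let the infimum be zero. Suppose that $\sum_{j=1}^pc_je^{g_j}\equiv0$ with distinct $g_j$ and $|c_j|\le|c_1|=1$. For each $j\ge2$ choose $t_j\ne0$ with $g_j(t_j)\ne g_1(t_j)$. Let $n\to\infty$ along a sequence on which $b_n/n\to0$, and set
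$$
\kappa=\frac1{8A_p},\qquad R=\frac{\kappa n}{b_n}\to\infty,\qquad\lambda=2\kappa n.
$$
Let $P_j$ be the Taylor polynomial of degree $n-1$ of $g_j(Rz)$ at zero. On $[-1,1]$ the remainder is at most $(\kappa n)^n/n!\le(e\kappa)^n\le e^{-n}$, and therefore $|\Re P_j|\le\kappa n+1$. In the unit disk, $|P_j|\le\kappa n|\omega_j(0)|/b_2+e^{\kappa n}$.

For large $n$, the $P_j$ thus form a system of level $\lambda$, and $(c_j)$ is a relation of accuracy $pe^{\lambda-n}\le e^{-A_p\lambda}$. By Schwarz's lemma,
$$
\|P_j-P_1\|_{r_p}\ge\frac{r_pR}{|t_j|}\Big(|g_j(t_j)-g_1(t_j)|-2e^{-n}\Big)\to\infty.
$$
Theorem 1 with $I=\{1\}$ gives $c_1=0$, a contradiction. ∎

Under this criterion, a finite sum determines its non-proportional components up to order, however their frequencies cross. The same holds for real sums whose components have $\omega_k(0)>0$, since no conjugate can then be proportional to a component.

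For the constant profile the $g_j$ are entire, and independence follows from Borel's theorem. In general the criterion controls only a subsequence of the derivatives, as in Bernstein's notion of quasi-analyticity, and the $g_j$ need not be analytic.

## V. Estimation in Noise

We now show that the exponent in Theorem 2 has the correct order for every profile, and we compare it with what filtering achieves.

### A. The Minimax Error

The observation is
$$
dY(t)=\Re\Big\{\sum_{k=1}^Kx_k(t)\Big\}\,dt+\sigma\,dZ(t),\qquad t\in\mathbb R, \tag{13}
$$
where $Z$ is a two-sided standard Brownian motion. The target is identified by a frequency band, just as it would be by the choice of a wavelet scale.

**Definition 5.1 (The Isolation Problem).** Fix $K\ge2$, a profile $\mathbf b$, and $\omega_0\ge\Delta>0$. A tuple $x_1,\dots,x_K\in\mathcal M(\mathbf b)$ is *admissible* if $|x_k(0)|\le1$ and $\omega_k(0)\ge0$ for all $k$, and
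$$
|\omega_1(0)-\omega_0|\le\Delta/2,\qquad|\omega_k(0)-\omega_0|\ge\Delta\quad(k\ge2). \tag{14}
$$
The *minimax error* is $\mathcal R\equiv\inf_{\hat x}\sup\mathbb E|\hat x-x_1(0)|$. The infimum is over all estimators based on $Y$, and the supremum is over admissible tuples.

**Theorem 5 (The Resolution Theorem).** *Define $L$ by $e^{-L}=\sigma\sqrt{b_2}$, the noise level within the modulation band. If $L\ge2$ and $\Delta\le b_2e^L$, then*
$$
c_0\,e^{-24E(\Delta,L)}\le\mathcal R\le C\,e^{-\gamma E(\Delta,L)}. \tag{15}
$$
*Here $c_0>0$ is absolute, and $C,\gamma>0$ depend only on $K$. In particular, along any sequence of such problems with $K$ fixed and $L\to\infty$,*
$$
\mathcal R\to0\quad\text{if and only if}\quad\Delta/\Delta_*(L)\to\infty.
$$

*Proof.* The lower bound is proved in Appendix C, and the last assertion follows from (5) and (15).

For the upper bound, list countably many admissible tuples whose real sums are dense, in the seminorm (9), among all admissible sums. This is possible because the continuous functions on a compact interval form a separable space. Select the first tuple $(y_k)$ for which $[dY/dt-\Re\sum_ky_k]<\frac12e^{-L/4}$, with (9) read as a stochastic integral. Put $\hat x=y_1(0)$, or $\hat x=0$ if there is no such tuple.

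By Doob's inequality on each half of the time window,
$$
\Pr\Big\{[\sigma\,dZ/dt]\ge\tfrac12e^{-L/4}\Big\}\le8\sigma^2\Delta L\,e^{L/2}\le8Le^{-L/2}.
$$
Outside this event a tuple is selected, and $[\Re\sum_k(x_k-y_k)]\le e^{-L/4}$. Apply Theorem 2 to the $4K$ oscillations $x_k/2$, $-y_k/2$ and their conjugates. The set $I$ consists of $x_1/2$ and $-y_1/2$, so $|\hat x-x_1(0)|\le Ce^{-\gamma E}$. On the exceptional event the error is at most 2. Since $E\le L$, the upper bound follows after adjusting $C$ and $\gamma$. ∎

At $\Delta=b_2e^L$ the exponent has already reached its maximum value $L$. The theorem therefore covers the whole range from unresolved components to errors that are a fixed power of the noise level.

### B. Examples

*Band-limited modulation.* Let $b_n\equiv b$ and write $\epsilon=e^{-L}$. Then $\Delta_*=b/\lfloor L\rfloor$. For $\Delta\le b$ we have $E=\lfloor L\rfloor\ln(1+\Delta/b)$, which lies between $L\Delta/(3b)$ and $L\Delta/b$. Hence
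$$
c_0\,\epsilon^{\,24\Delta/b}\le\mathcal R\le C\,\epsilon^{\,\gamma\Delta/(3b)}. \tag{16}
$$
Recovery is Hölder stable at every positive gap, with an exponent proportional to the gap. The signal-to-noise ratio needed for a fixed small error, measured in decibels, is of order $b/\Delta$.

*A finite truncation level.* Let $b_n=b$ for $n\le N$ and $b_n=\infty$ afterward. This corresponds to fixing a truncation level in [1]. Then $\Delta_*=b/\min\{N,\lfloor L\rfloor\}$. Each additional bounded derivative improves the resolution until the noise intervenes.

*Growing derivatives.* Let $b_n=bn^\alpha$. For $0\le\alpha<1$ we find $\Delta_*=b\lfloor L\rfloor^{\alpha-1}$. For $\alpha\ge1$ we find $\Delta_*=b_2/2$, and reducing the noise does not lower the limit.

### C. Implications for Wavelet Ridge Analysis

Let $\psi$ be an integrable wavelet whose Fourier transform $\Psi$ vanishes at negative frequencies. As in [1], normalize it by $\max|\Psi|=2$ and put
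$$
W_\psi(t,s)=\int\frac1s\,\psi^*\Big(\frac{u-t}{s}\Big)x(u)\,du.
$$
Both the amplitude ridge and the phase ridge estimate $x_1(0)$ by $W_\psi(0,s)$, at a scale $s$ chosen from the data.

**Theorem 6 (The Filtering Barrier).** *In the isolation problem, let $\Delta\le b_2/2$, and let $x=\Re\sum_kx_k$ be observed without noise.*

*(i) There is one admissible tuple for which $|W_\psi(0,s)-x_1(0)|>1/6$ for every such wavelet and every $s>0$.*

*(ii) Every linear estimator $\int x\,d\mu$, with $\mu$ a finite complex measure, has worst-case error at least $1/5$ over bounded admissible tuples.*

*Proof.* Write $b=b_2$. Components that are not mentioned have zero amplitude.

(i) Take $x_1=\frac12e^{i\omega_0t}$ and $x_2=-x_1\exp(\frac12e^{ibt})$. This tuple is admissible, with $\omega_2(0)=\omega_0+b/2$. Its sum is
$$
x_1+x_2=-\frac12\sum_{k\ge1}\frac{2^{-k}}{k!}\,e^{i(\omega_0+kb)t}.
$$
The transform multiplies the $k$th term by $\frac12\Psi^*(s(\omega_0+kb))$, which has modulus at most one. Thus $|W_\psi(0,s)|\le(\sqrt e-1)/2<1/3$, whereas $x_1(0)=1/2$.

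(ii) Let $m=\int e^{i\omega_0t}\,d\mu$, and let $\zeta$ range over the unit circle. For the signal with $x_1=\zeta e^{i\omega_0t}$, the error is a function of $\zeta$ whose first Fourier coefficient is $m/2-1$. For the signal with $x_1=0$ and
$$
x_2=\tfrac12e^{i(\omega_0+b)t}\exp\big(\tfrac12\zeta e^{-ibt}\big),
$$
the first Fourier coefficient of the error is $m/8$. Both families are admissible. The worst-case error is therefore at least $\max\{|1-m/2|,|m|/8\}\ge1/5$. ∎

Part (i) applies even when the wavelet is chosen after the data are seen. For band-limited modulation and a fixed gap $\Delta\le b/2$, the minimax error (16) tends to zero with the noise, while the worst-case bias of ridge estimation exceeds $1/6$.

## VI. Discussion

The resolution limit for a fixed number of modulated oscillations is of order $\min_{2\le n\le L}b_n/n$, and the exponent (4) governs the attainable error. The stability levels introduced in [1] to control the bias of the wavelet transform therefore also decide what any method can recover. They do so in a different way. Filtering fails at a gap comparable to the lowest level, whatever the higher levels may be. The true limit depends on all orders up to the logarithm of the signal-to-noise ratio.

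The results have limitations. The constants depending on $K$ come from an induction and have not been optimized, so (15) determines the order of the exponent and not its value. The profile and an upper bound on the number of components are assumed known. The estimator is a nonconvex fit, and its computational cost has not been addressed. A fast algorithm that attains (16), and the sharp exponent for two components, are natural next problems.

## Appendix A: Proof of the Cancellation Theorem

In this appendix, $C$ denotes constants depending only on $p$. We use four classical facts.

**(F1) Two-constants theorem** [15]. There is an absolute $\theta\in(0,1)$ with the following property. If $F$ is holomorphic in the unit disk, $\|F\|_{3/4}\le M$ with $M\ge1$, and $|F|\le\tau\le1$ on $[-\frac12,\frac12]$, then $\|F\|_{2/3}\le M\tau^\theta$.

**(F2) Landau–Kolmogorov inequality** [16]. On an interval of length between 1 and 2, the bounds $|F|\le\tau$ and $|F^{(m)}|\le M$, with $\tau\le M$, imply $|F^{(k)}|\le C(m)\,\tau^{1-k/m}M^{k/m}$ for $k<m$.

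**(F3) Cartan's minimum modulus estimate.** Let at most $p$ functions $F_j$, holomorphic in the unit disk, satisfy $\|F_j\|_{3/4}\le M$ and $\|F_j\|_{1/2}\ge1/M$. Then on some circle $|z|=r$ with $\frac12\le r\le\frac23$, all of them satisfy $|F_j|\ge M^{-C}$.

To see this, write $v_j=\ln(M/|F_j|)$ in $|z|<\frac34$ as a nonnegative harmonic function plus Green functions with poles at the zeros $a$. Choose $|z_j|\le\frac12$ with $v_j(z_j)\le2\ln M$. Each summand $v$ obeys
$$
\int_{1/2}^{2/3}\max_{|z|=r}v\,dr\le Cv(z_j).
$$
For the harmonic part, and for poles with $|a|>0.7$, this is Harnack's inequality. For the other poles it follows from $v\le\ln(2/|r-|a||)$ and $v(z_j)\ge1/C$. Summing over all summands and all $j$ gives the radius.

**(F4) Borel's growth lemma** [14, Lemma 2.4]. If $T$ is continuous and nondecreasing on $[\frac14,\frac12]$ and $T(\frac14)\ge16$, then some $r\ge\frac14$ has $r+1/T(r)<\frac12$ and $T(r+1/T(r))\le2T(r)$.

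We also note that if $|g_j|\le e^\lambda$ in the unit disk, with $\lambda\ge1$, then Cauchy's estimates and (6) give
$$
\|Q_S\|_{3/4}\le e^{C\lambda}\quad\text{for every }S. \tag{17}
$$

The first lemma turns a small Wronskian into a relation that holds on a disk.

**Lemma 1.** *For $p\ge2$ and $A\ge1$ there is $H=H(p,A)\ge1$ with the following property. Let $\lambda\ge1$ and $|S_0|\le p$. Let $g_j$, $j\in S_0$, be holomorphic in the unit disk with $g_j(0)=0$ and $|g_j|\le e^\lambda$. Suppose $\|Q_{S_0}\|_{1/2}\le e^{-H\lambda}$.*

*Then there are $S\subseteq S_0$, $k\in S$ and constants $d_j$ with $|d_j|\le d_k=1$ such that, with $h_j=g_j-g_k$, for all $j\in S$ and $|z|\le\frac12$,*
$$
|\Re h_j|\le H\lambda, \tag{18}
$$
$$
\Big|\sum_{i\in S}d_ie^{h_i}\Big|\le e^{-A\lambda}, \tag{19}
$$
$$
|Q_{S\setminus j}|\le|Q_{S\setminus k}\,e^{h_j}|+e^{-A\lambda}. \tag{20}
$$

*Proof.* Constants $1=H_1\le H_2\le\dots\le H_p\le H$ will be chosen in this order. Call a nonempty set $S$ *singular* if $\|Q_S\|_{1/2}\le e^{-H_{|S|}\lambda}$. Then $S_0$ is singular and singletons are not. Let $S$ be a minimal singular subset of $S_0$, and put $q=|S|\ge2$.

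Let $M_j=\pm Q_{S\setminus j}$ be the cofactors of the last row of the matrix in (6). Its first row consists of ones, so
$$
\sum_{j\in S}M_j=0. \tag{21}
$$
By minimality, $\|M_j\|_{1/2}>e^{-H_{q-1}\lambda}$. By (17), (F3) and (F1), there is a circle $\Gamma$ about zero, of radius between $\frac12$ and $\frac23$, on which
$$
|M_j|\ge e^{-\nu},\qquad|Q_{S'}|\le e^{\nu}\ \ (S'\subseteq S),\qquad|Q_S|\le e^{\nu-\theta H_q\lambda},
$$
where $\nu=CH_{q-1}\lambda\ge1$.

Fix $z_0\in\Gamma$ and choose $k$ to maximize $|M_k(z_0)/f_k(z_0)|$. Put
$$
u_j=\frac{M_j}{M_k}\,e^{-h_j},\qquad d_j=u_j(z_0),
$$
so that $|d_j|\le d_k=1$. Up to sign, $u_j$ is the quotient of the ordinary Wronskians of $S\setminus j$ and $S\setminus k$. For any list of functions $\mathbf f$, Jacobi's identity states that
$$
\operatorname{Wr}\big(\operatorname{Wr}(\mathbf f,f_j),\operatorname{Wr}(\mathbf f,f_k)\big)=\operatorname{Wr}(\mathbf f)\operatorname{Wr}(\mathbf f,f_j,f_k).
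$$
For $j\ne k$ it gives
$$
\frac{u_j'}{u_j}=\pm\frac{Q_S\,Q_{S\setminus\{j,k\}}}{M_jM_k}.
$$
Hence $|u_j'/u_j|\le\tau\equiv e^{4\nu-\theta H_q\lambda}$ on $\Gamma$.

Choose $H_q$ so large that $4p\tau e^{2\nu}\le e^{-A\lambda}$ for all $\lambda\ge1$. In particular $\tau<1/10$. Integrating from $z_0$ along arcs of length less than 3 gives $|d_j/u_j-1|\le4\tau$ on $\Gamma$. It follows that on $\Gamma$
$$
|d_jM_ke^{h_j}-M_j|\le4\tau e^{\nu},\qquad\Big|\sum_{j\in S}d_je^{h_j}\Big|\le4p\tau e^{2\nu}.
$$
The second bound comes from dividing the first by $|M_k|$, summing, and using (21). Both expressions are holomorphic in the disk, so the maximum principle gives (19) and (20).

Finally, $\Re h_j=\ln|M_j/M_k|-\ln|u_j|$ varies by at most $4\nu+1$ on $\Gamma$. Its mean over $\Gamma$ is $\Re h_j(0)=0$. Thus $|\Re h_j|\le5\nu$ on and inside $\Gamma$, which is (18) for large $H$. ∎

The second lemma produces a relation that omits an index.

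**Lemma 2.** *For $p\ge2$ and $A\ge1$ there are constants $A'\ge A$, $D_0>0$ and $\rho_0,\beta\in(0,1)$ with the following property. Let a system of $p$ functions of level $\lambda$ have a relation $c$ of accuracy $e^{-A'\lambda}$ with $\max|c_j|\ge e^{-\lambda}$. Suppose that $D_0\le D\le\lambda$ and $\max_{i,j}\|g_i-g_j\|_{1/8}\ge D$.*

*Then for some index $k$ and some $\rho\in[\rho_0,\frac12]$, the functions*
$$
\tilde g_j(z)=g_j(\rho z)-g_k(\rho z)
$$
*form a system of some level $\tilde\lambda\ge\beta D$. This system has two relations of accuracy $e^{-A\tilde\lambda}$. One is $c$. The other is a vector $d$ with $\max|d_j|=1$ and at least one zero entry.*

*Proof.* Let $H=H(p,2A)$ and require $A'\ge2A+1$. For every $k$ and $\rho$, the vector $c$ is a relation of accuracy $e^{\lambda-A'\lambda}\le e^{-2A\lambda}$ for the $\tilde g_j$. The assertion about $c$ will therefore hold provided $\tilde\lambda\le2\lambda$.

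*Step 1: the full Wronskian is small.* Put $F=\sum_jc_jf_j$. On $[-\frac12,\frac12]$, (7) and Cauchy's estimates give $|F^{(p)}|\le e^{C\lambda}$. By (F2), $|F^{(m)}|\le e^{(C-A'/p)\lambda}$ there for $m<p$.

Choose $l$ with $|c_l|\ge e^{-\lambda}$. The full determinant (6) is unchanged if its column $l$ is replaced by $F^{(m)}/(c_lf_l)$. Since $|f_l|\ge e^{-\lambda}$ on the segment, we get $|Q_{\{1,\dots,p\}}|\le e^{(C-A'/p)\lambda}$ there. For large $A'$, (17) and (F1) give $\|Q_{\{1,\dots,p\}}\|_{1/2}\le e^{-H\lambda}$.

Lemma 1, with $2A$ in place of $A$, now supplies $S$, $k$ and $d$. If $S$ is a proper subset, we extend $d$ by zeros and finish with $\rho=\frac12$ and $\tilde\lambda=2\lambda$. So assume that $S=\{1,\dots,p\}$.

*Step 2: a shorter Wronskian is small.* For $r\le\frac12$, let $T(r)$ be the largest, over $j$, of the mean of $|\Re h_j|$ on $|z|=r$. This function is continuous and nondecreasing, and $T(r)\le H\lambda$ by (18). The Schwarz integral formula gives
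$$
\|h_j\|_{1/8}\le3T(\tfrac14), \tag{22}
$$
so $T(\frac14)\ge D/6$. For large $D_0$ we may take $r$ from (F4). Write $T=T(r)$.

The Schwarz formula on the circle of radius $r+1/T$ gives $\|h_j^{(m)}\|_r\le CT^{m+2}$ for $1\le m\le p$. The normalized Wronskians may be computed from the $h_j$, so all of them are at most $T^C$ on $|z|\le r$.

Let $j$ attain the maximum defining $T(r)$, and put $w=\max\{-\Re h_j,0\}$ on $|z|=r$. The mean of $w$ is $T/2$, and $w\le H\lambda$. Using (20) where $w>0$, we find on the whole circle that
$$
|Q_{S\setminus j}|\le2T^Ce^{-w/H}.
$$
The Poisson kernel of this circle is at least $\frac13$ at points with $|z|\le\frac18$. Since $\ln|Q_{S\setminus j}|$ is subharmonic, for large $D_0$ we obtain
$$
\ln\|Q_{S\setminus j}\|_{1/8}\le\ln(2T^C)-\frac{T}{6H}\le-\frac{T}{12H}. \tag{23}
$$
For $p=2$ this contradicts $Q_{S\setminus j}=1$, so that case cannot arise.

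*Step 3: rescaling.* Put $\mu=T/(12H^2)$ and $\rho_1=1/(288H^2)$. For large $D_0$ we have $1\le\mu\le\lambda$. By (22) and Schwarz's lemma,
$$
|h_i(\rho_1z)|\le24\rho_1T=\mu\qquad(|z|<1,\ 1\le i\le p).
$$
By (23), the normalized Wronskian of the functions $h_i(\rho_1z)$, $i\ne j$, is at most $e^{-H\mu}$ in the unit disk.

Apply Lemma 1 to these functions, with $\mu$ in place of $\lambda$. It yields a new index $k$ and a vector $d$, which we extend by zeros so that $d_j=0$, such that (19) holds with right side $e^{-2A\mu}$. Take this $k$, together with $\rho=\rho_0=\rho_1/2$ and $\tilde\lambda=2\mu$. Then $|\tilde g_i|\le\tilde\lambda$ in the unit disk for every $i$, and $d$ has accuracy $e^{-A\tilde\lambda}$. Also $D/(36H^2)\le\tilde\lambda\le2\lambda$, so $\beta=1/(36H^2)$ suffices. ∎

*Proof of Theorem 1.* We use induction on $p$. If $I$ is empty there is nothing to prove. If $I$ contains every index, evaluating the relation at zero gives the bound $e^{-\lambda}\le e^{-D}$. This settles $p=1$.

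For $p\ge2$, apply Lemma 2 with $A=A_{p-1}$, and set
$$
A_p=A',\qquad r_p=\min\{\tfrac18,\rho_0r_{p-1}\},\qquad\gamma_p=\beta\gamma_{p-1}.
$$
Systems with fewer than $p$ functions are covered by induction. If $D<D_0$ or $\max|c_j|<e^{-\lambda}$, then (8) holds for a large enough $C_p$.

In the remaining case Lemma 2 supplies $\tilde g_j$ and $d$. Choose $l$ with $|d_l|=1$ and write
$$
c=\alpha d+2c',\qquad\alpha=c_l/d_l.
$$
Then $|\alpha|\le1$, and $c'$ is a relation of accuracy $e^{-A\tilde\lambda}$ with $c_l'=0$. Thus $d$ and $c'$ each involve at most $p-1$ functions.

For $i\in I$ and $j\notin I$ we have $\|\tilde g_i-\tilde g_j\|_{r_{p-1}}\ge\|g_i-g_j\|_{r_p}\ge\beta D$, and $\beta D\le\tilde\lambda$. The induction hypothesis, applied to $d$ and to $c'$, gives $|\sum_{i\in I}c_i|\le3C_{p-1}e^{-\gamma_pD}$. ∎

## Appendix B: Proof of the Separation Theorem

After a frequency shift, we may take $\omega_0=0$. Write $x_j=c_je^{g_j}$ and $E=E(\Delta,L)$, and set
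$$
G=4A_p+8,\qquad\kappa=\tfrac18G^{-p-1}.
$$
We may assume that $I$ is nonempty and that $\kappa E$ exceeds a large constant depending on $p$. Otherwise (10) is trivial.

*Step 1: passage to polynomials.* Let $n$ attain the maximum in (4), and define $b\ge b_n$ by $E=n\ln(1+\Delta/b)$. Then $|\upsilon_j|\le b$ and $|g_j^{(m)}|\le b^m$ for $2\le m\le n$. Put
$$
R=\frac{\kappa E}{\Delta}\le\frac L\Delta,\qquad\Lambda=n+E\le2L,\qquad\lambda_0=\kappa\Lambda.
$$
The inequality $\ln(1+u)\le u/\sqrt{1+u}$ gives $bR\le\kappa n(1+\Delta/b)^{-1/2}$. In particular $bR+1\le\lambda_0$.

Let $P_j$ be the Taylor polynomial of degree $n-1$ of $g_j(Rz)$ at zero. On $[-1,1]$,
$$
|g_j(Rz)-P_j(z)|\le\frac{(bR)^n}{n!}\le(e\kappa)^ne^{-E/2}\le e^{-\Lambda/2}. \tag{24}
$$
Since $|\Re g_j(Rz)|\le bR$, it follows that $|\Re P_j|\le\lambda_0$ on $[-1,1]$.

Write $P_j(z)=i\xi_jz+U_j(z)$, where $\xi_j=R\omega_j(0)$. The coefficient of $z^m$ in $U_j$ is at most $(bR)^m/m!$ in modulus. Hence
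$$
|U_j|\le e^{\lambda_0},\qquad|U_j'|\le e^{2\lambda_0}\qquad(|z|\le1). \tag{25}
$$
Because $\Delta R=\kappa E\ge1$, the hypothesis of the theorem and (24) give, for $-1\le z\le1$,
$$
\Big|\int_0^z\sum_jc_je^{P_j}\Big|\le e^{-L/4}+pe^{\lambda_0-\Lambda/2}\le(p+1)e^{-\Lambda/8}. \tag{26}
$$

*Step 2: removal of distant frequencies.* Let $\lambda_m=G^m\lambda_0$, so that $\lambda_{p+1}=\Lambda/8$. One of the $p+1$ intervals $(e^{\lambda_m},e^{\lambda_{m+1}}]$, $0\le m\le p$, contains none of the $|\xi_j|$. For that $m$ put $\lambda=\lambda_m$, and let $J=\{j:|\xi_j|\le e^\lambda\}$. Since $|\xi_j|\le\kappa E/2$ for $j\in I$, we have $I\subseteq J$.

For $j\notin J$ we have $|\xi_j|>e^{G\lambda}$. Integration by parts and (25) then give
$$
\Big|\int_0^ze^{P_j}\Big|\le\frac{2e^{\lambda_0}+e^{3\lambda_0}}{|\xi_j|}\le3e^{(3-G)\lambda}.
$$
Put $F=\sum_{j\in J}c_je^{P_j}$. By (26), $|\int_0^zF|\le(4p+1)e^{(3-G)\lambda}$ on $[-1,1]$, while $|F'|\le2pe^{3\lambda}$ there. Applying (F2) with $m=2$ to the primitive of $F$ gives
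$$
|F|\le Ce^{(3-G/2)\lambda}=Ce^{-\lambda}e^{-2A_p\lambda}\le e^{-2A_p\lambda},
$$
since $\lambda\ge\kappa E$ is large.

*Step 3: cancellation.* By (25), the $P_j$ with $j\in J$ form a system of level $2\lambda$. We have just shown that $(c_j)_{j\in J}$ is a relation of the accuracy required in Theorem 1. For $i\in I$ and $j\in J\setminus I$, Cauchy's estimate gives
$$
\|P_i-P_j\|_{r_p}\ge r_p|P_i'(0)-P_j'(0)|\ge r_p|\xi_i-\xi_j|\ge\tfrac12r_p\kappa E.
$$
Theorem 1, with $D=\frac12r_p\kappa E\le2\lambda$, proves (10). ∎

## Appendix C: Proof of the Lower Bound

Suppose two admissible tuples $(x_k)$ and $(y_k)$ have real sums that differ by at most $\sigma$ in $L^2(\mathbb R)$. The corresponding laws of $Y$ then have Kullback–Leibler divergence at most $\frac12$, and hence total variation distance at most $\frac12$. Le Cam's two-point bound [18] gives
$$
\mathcal R\ge\tfrac14|x_1(0)-y_1(0)|. \tag{27}
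$$

In the tuples constructed below, components that are not mentioned have zero amplitude. The first component always has frequency exactly $\omega_0$, so the tuples remain admissible when $\Delta$ is decreased. Since $E(b_2/L,L)\le1$, we may assume $\Delta\ge b_2/L$, at the cost of a factor $e^{-24}$ in $c_0$.

Put $V=24(E+1)$, $x_1=\frac12e^{i\omega_0t}$, and $\operatorname{sinc}u=(\sin u)/u$. By (27), it suffices to find two such tuples with $|x_1(0)-y_1(0)|\ge e^{-V}/4$.

*Case $V>2L$.* Take $y_1=x_1\exp\{e^{-L}\operatorname{sinc}(b_2t)\}$. This is admissible by Bernstein's inequality. Moreover,
$$
\|y_1-x_1\|_{L^2}\le0.55\,e^{-L}\sqrt{\pi/b_2}\le\sigma,
$$
and $|y_1(0)-x_1(0)|\ge e^{-L}/2\ge e^{-V}/2$.

*Case $V\le2L$.* Put $q=e^{-V}$ and $J=\lfloor2L/V\rfloor\ge1$. Define
$$
x_2=\tfrac12e^{i(\omega_0+2\Delta)t},\qquad w_1=\operatorname{sinc}(\Delta t),\qquad w_2=-w_1e^{-2i\Delta t},
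$$
and set $y_j=x_je^{u_j}$ with $u_j=\ell_J(qw_j)$ for $j=1,2$.

Since $x_1w_1+x_2w_2=0$, inequality (11) gives
$$
|y_1+y_2-x_1-x_2|\le q^{J+1}|w_1|\le e^{-2L}|w_1|.
$$
The $L^2$ norm of the right side is $e^{-2L}\sqrt{\pi/\Delta}\le e^{-2L}\sqrt{\pi L/b_2}\le\sigma$. Also by (11), $|y_1(0)-x_1(0)|\ge(q-q^2)/2\ge q/4$, and both amplitudes are at most one.

It remains to check (2) and (14). The function $w_j^k$ is bounded by one and has spectrum in $[-3k\Delta,3k\Delta]$. By Bernstein's inequality,
$$
|u_j^{(m)}|\le\sum_{k=1}^J\frac{e^{-kV}}{k}(3k\Delta)^m\qquad(m\ge1). \tag{28}
$$
In particular $|u_j'|\le\Delta$, so the frequency of $y_2$ is at least $\omega_0+\Delta$. The function $u_1$ is real, so $y_1$ has frequency $\omega_0$. This gives (14).

Let $N=\lfloor L\rfloor$. In the present case $E<L/12$, so (4) implies $\Delta/b_m\le e^{E/m}-1$ for $2\le m\le N$. For these $m$, Bernoulli's inequality gives
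$$
\frac{3k\Delta}{b_m}\le3k\big(e^{E/m}-1\big)\le e^{3kE/m}.
$$
The right side of (28) is therefore at most $b_m^m\sum_{k\ge1}e^{-k(V-3E)}\le b_m^m$. The same estimate for $3k\Delta/b_2$ shows that $|u_j'|\le b_2$.

For $m>N$, monotonicity of the profile gives $\Delta/b_m\le e^{E/N}-1\le4E/L$. Hence, for $k\le J$,
$$
\frac{3k\Delta}{b_m}\le3\cdot\frac{2L}{V}\cdot\frac{4E}{L}\le1,
$$
and the right side of (28) is again at most $b_m^m$. Both tuples are admissible, which completes the proof. ∎

## References

[1] J. M. Lilly and S. C. Olhede, "On the analytic wavelet transform," *IEEE Trans. Inf. Theory*, vol. 56, pp. 4135–4156, 2010.

[2] N. Delprat, B. Escudié, P. Guillemain, R. Kronland-Martinet, P. Tchamitchian, and B. Torrésani, "Asymptotic wavelet and Gabor analysis: Extraction of instantaneous frequencies," *IEEE Trans. Inf. Theory*, vol. 38, pp. 644–664, 1992.

[3] R. A. Carmona, W. L. Hwang, and B. Torrésani, "Multiridge detection and time-frequency reconstruction," *IEEE Trans. Signal Process.*, vol. 47, pp. 480–492, 1999.

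[4] L. Cohen, "What is a multicomponent signal?" in *Proc. IEEE ICASSP*, 1992.

[5] I. Daubechies, J. Lu, and H.-T. Wu, "Synchrosqueezed wavelet transforms: An empirical mode decomposition-like tool," *Appl. Comput. Harmon. Anal.*, vol. 30, pp. 243–261, 2011.

[6] Y.-C. Chen, M.-Y. Cheng, and H.-T. Wu, "Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors," *J. R. Stat. Soc. B*, vol. 76, pp. 651–682, 2014. Theorem numbering follows arXiv:1210.4672.

[7] C. Liu, T. Y. Hou, and Z. Shi, "On the uniqueness of sparse time-frequency representation of multiscale data," arXiv:1501.04707, 2015.

[8] M. Kowalski, A. Meynard, and H.-T. Wu, "Convex optimization approach to signals with fast varying instantaneous frequency," arXiv:1503.07591, 2015.

[9] G. Rilling and P. Flandrin, "One or two frequencies? The empirical mode decomposition answers," *IEEE Trans. Signal Process.*, vol. 56, pp. 85–95, 2008.

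[10] S. Chand, J. Nolen, and H.-T. Wu, "On spectral interference of the short-time Fourier transform and its nonlinear variations," arXiv:2601.10910, 2026.

[11] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186, 2019.

[12] É. Borel, "Sur les zéros des fonctions entières," *Acta Math.*, vol. 20, pp. 357–396, 1897.

[13] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.*, vol. 45, pp. 255–346, 1928.

[14] A. Eremenko, Z. Xu, and T. Zhang, "The modified Cartan conjecture," arXiv:2609.23674, 2026.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[17] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
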